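# RATE-OPTIMAL IMPUTATION UNDER EVERY MISSING PATTERN: A CHARACTERIZATION FOR BOUNDED SYMMETRIC CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Imputation estimators of a mean are usually analyzed under regularity conditions on the response probability. We determine when a single estimator can match, up to a constant, the minimax risk of an oracle who knows the response probabilities. The comparison is required for every sample size, every covariate configuration and every response probability function, including those that jump or vanish. Responses are missing at random with conditional variance at most one. The regression function lies in a known convex symmetric class bounded by one, and the target is its average over the sampled covariates. Let $V$ be the largest Euclidean norm of a vector of randomly signed amplitudes that the class can fit with relative error one half. The desired estimator exists if and only if $V$ is finite, and the best worst-case ratio of risks lies between $V^{1-o(1)}$ and $C(1+V)$. The criterion holds for all Hilbert balls with bounded reproducing kernel. It holds for Hölder balls of order $s$ on the $d$-cube exactly when $s\ge d/2$. It is not determined by the growth order of the fat-shattering dimension. The characterization extends to the population mean when the covariate distribution is known.

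*Key words and phrases:* Convex mixtures imputation, minimax linear estimation, missing at random, modulus of continuity, overlap, propensity score.

## 1. Introduction

Kernel regression (KR) imputation estimates the mean of an incomplete variable efficiently when the regression function and the response probability are suitably regular (Cheng (1994)). Ning, Liou and Cheng (2019) considered what happens when the response probability, which they call the missing pattern function, has jumps or decreases toward zero. They combined KR with $k$-nearest neighbor ($k$-NN) imputation and found by simulation that the resulting convex mixtures (CM) estimators are more stable. Their theorems concern regular patterns, and they regarded the other patterns as beyond the reach of theory.

This study addresses the question behind their proposal. Can one imputation rule perform, under every missing pattern, about as well as the best procedure designed for that pattern?

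Let $x=(x_1,\ldots,x_n)$ be covariate values in an arbitrary set $\mathcal X$, with repetitions allowed. We condition on them until Section 4. The observations are

$$(x_i,\ \delta_i,\ \delta_iY_i),\qquad Y_i=m(x_i)+\zeta_i,\qquad P(\delta_i=1)=p_i=p(x_i), \tag{1.1}$$

and the parameter is $\mu_n=n^{-1}\sum_i m(x_i)$. The function $p:\mathcal X\to[0,1]$ is unrestricted. Two conditions are assumed throughout.

**(E)** The variables $\delta_1,\ldots,\delta_n,\zeta_1,\ldots,\zeta_n$ are independent, with $E\zeta_i=0$ and $E\zeta_i^2\le1$.

**(F)** The function $m$ belongs to a known nonempty convex class $\mathcal F=-\mathcal F$ of functions from $\mathcal X$ to $[-1,1]$.

Condition (E) expresses missingness at random (MAR), and it allows the variance function to jump. The risk of an estimator and the oracle risk are

$$R(\tilde\mu;x,p)=\sup\{E(\tilde\mu-\mu_n)^2\}^{1/2},\qquad R^*(x,p)=\inf_{\tilde\mu}R(\tilde\mu;x,p). \tag{1.2}$$

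The supremum is over $m\in\mathcal F$ and the error laws in (E). The infimum is taken separately for each $p$, so the oracle knows the missing pattern. The *price of an unknown pattern*, $\Delta_n$, is the infimum of the numbers $\Delta$ for which a single estimator based on (1.1) satisfies

$$R(\tilde\mu;x,p)\le \Delta\,R^*(x,p)\quad\text{for all }x\in\mathcal X^n\text{ and all }p. \tag{1.3}$$

The oracle risk has a simple description. Let $K_x$ be the closure of $\{(m(x_1),\ldots,m(x_n)):m\in\mathcal F\}$. For $a\in\mathbb R^n$, put

$$\omega(a,p)=\sup\Big\{\langle a,m\rangle:\ m\in K_x,\ \sum_ip_im_i^2\le1\Big\}, \tag{1.4}$$

and let $\bar a=(1/n,\ldots,1/n)$.

**Lemma 1.** *Under (E) and (F), $\ \omega(\bar a,p)/4\le R^*(x,p)\le\sqrt3\,\omega(\bar a,p)$.*

This is a version of the modulus of continuity principle of Donoho (1994). Depending on $p$, the oracle risk may be of order $n^{-1/2}$, may decrease more slowly, or may not decrease at all.

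Earlier work points in two directions. Hahn (1998) showed that knowing $p$ does not change the asymptotic information bound. Robins and Ritov (1997) showed that, without restrictions on $m$, knowing $p$ can decide whether uniform consistency is possible. Robins et al. (2009) quantified the effect of a rough $p$ in Hölder models with $p$ bounded away from zero.

Minimax linear estimators were studied conditionally on the respondents by Kallus (2020) and Armstrong and Kolesár (2021), and through duality without overlap by Bruns-Smith and Feller (2022). Hirshberg, Maleki and Zubizarreta (2019) and Hirshberg and Wager (2021) proved efficiency of these estimators or their augmented versions when the information bound is finite. Viel (2026) obtained rates for matching under weakened support conditions.

The closest work is that of Mou et al. (2023). For random covariates they proved a local lower bound of the form (1.4) for convex symmetric classes. They attained it, without knowing $p$, for reproducing kernel Hilbert spaces satisfying regularity conditions. They also noted the contrast with non-Donsker Hölder classes. This leaves open which models allow the oracle to be matched.

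We answer that question for every class satisfying (F). Section 2 gives the criterion and two-sided bounds on the price. Section 3 evaluates the criterion in three cases. Section 4 treats the population mean, and Section 5 discusses limitations. Proofs are in the Appendix. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

## 2. Minimax Mixtures Imputation

For given tuning parameters, the KR, $k$-NN and CM estimators and their inverse probability weighted versions all have the form $\sum_i b_iY_i$. The weights depend on $(x,\delta)$ and vanish for nonrespondents. The largest conditional bias of such an estimator is

$$B(b)=\sup_{m\in\mathcal F}\Big|\frac1n\sum_{i=1}^nm(x_i)-\sum_{i=1}^nb_im(x_i)\Big|. \tag{2.1}$$

Instead of mixing two particular weight vectors, we optimize over all of them:

$$\hat\mu=\sum_{i=1}^n\hat b_iY_i,\qquad \hat b=\arg\min\{B(b)^2+\|b\|^2:\ b_i=0\text{ if }\delta_i=0\}. \tag{2.2}$$

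Here $\|\cdot\|$ is the Euclidean norm, and negative weights are allowed. This is the minimax linear estimator of the works cited above. It imputes the total $\sum_i\delta_i(n\hat b_i-1)Y_i$ to the nonrespondents, and it uses no estimate of $p$.

Its performance depends on how much pure noise the model can fit. Let $\varepsilon$ be a vector of independent uniform signs, and write $\gamma\varepsilon$ for the coordinatewise product. Define the *noise capacity* of $\mathcal F$ by

$$V=\sup\Big\{\|\gamma\|:\ N\ge1,\ x\in\mathcal X^N,\ \gamma\in\mathbb R^N,\ E\,\mathrm{dist}^2(\gamma\varepsilon,K_x)\le\tfrac14\|\gamma\|^2\Big\}. \tag{2.3}$$

Thus $V^2$ is the largest noise energy of which least squares over $\mathcal F$ can remove three quarters. The amplitudes $\gamma_i$ need not be equal.

**Theorem 1.** *Assume (E), (F) and $V<\infty$. For every $n$, $x$ and $p$,*

$$R(\hat\mu;x,p)\le C(1+V)\,R^*(x,p). \tag{2.4}$$

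*For $0<\alpha<1/4$, the interval $\hat\mu\pm\{B(\hat b)+\alpha^{-1/2}\|\hat b\|\}$ covers $\mu_n$ with probability at least $1-\alpha$. Its expected length is at most $C_\alpha(1+V)$ times the smallest worst-case expected length of a level $1-\alpha$ interval constructed with $p$ known. The constant $C_\alpha$ depends only on $\alpha$.*

No estimator, linear or not, has a substantially smaller worst-case ratio.

**Theorem 2.** *Assume (E) and (F). If $V=\infty$, then $\Delta_n\to\infty$. If $V<\infty$, then*

$$cV\exp\big\{-C\sqrt{\log(2+V)}\big\}\ \le\ \liminf_{n\to\infty}\Delta_n\ \le\ \sup_n\Delta_n\ \le\ C(1+V). \tag{2.5}$$

*Consequently the following statements are equivalent.*

1. *Some estimator is within a constant factor of the oracle for all $n$, $x$ and $p$.*
2. *The estimator (2.2) has this property.*
3. *The noise capacity is finite.*

The main step toward Theorem 1 concerns a random member of $\mathcal F$ that nearly vanishes on a random half of the sample. We show that its expectation has Euclidean norm $O(1+V)$. The function itself may be much larger on the other half, and an entropy integral may diverge. We therefore take an extremal example and compare it with its own conditional expectations. Extremality bounds their norms, and this is enough to construct a fit to pure noise.

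For Theorem 2, a rough fit to noise is refined into a nearly exact one. The fitted signs are then hidden in the response probabilities.

The quantity (2.3) is related to localized Rademacher averages (Bartlett, Bousquet and Mendelson (2005)). Passing from correlation with signs to a fit on fewer coordinates is in the spirit of Elton (1983) and Mendelson and Vershynin (2003). Those results give exact shattering at a common margin, whereas we need approximate fits with unequal amplitudes.

## 3. Applications to Regression Models

### 3.1. Case 1: Hilbert balls and classes of small entropy

**Proposition 1.** *If $E\sup_{m\in\mathcal F}\sum_i\gamma_i\varepsilon_im(x_i)\le A\|\gamma\|$ for all $x$ and $\gamma$, then $V\le2A$. In particular:*

1. *$V\le2$ for the unit ball of a reproducing kernel Hilbert space whose kernel is at most one on the diagonal.*
2. *$V\le C\sup_Q\int_0^1\{\log\mathcal N(t,\mathcal F,L_2(Q))\}^{1/2}dt$, where $\mathcal N$ is the covering number and $Q$ ranges over finitely supported probabilities.*

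For Hilbert balls, the ratio in (2.4) is therefore an absolute constant. No condition is placed on eigenvalues, eigenfunctions, dimension or sample size.

### 3.2. Case 2: Hölder classes

Let $s>0$ and $\ell=\lceil s\rceil-1$. Let $\mathcal F$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\ldots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are Hölder with exponent $s-\ell$ and constant one.

**Proposition 2.** *For this class, $V<\infty$ if and only if $s\ge d/2$.*

The value $d/2$ is familiar from root-$n$ estimation with $p$ bounded below (Robins et al. (2009)). Here it is the threshold for matching the oracle under all patterns and covariate configurations at once, and the endpoint is included.

Ning, Liou and Cheng (2019) assume two bounded derivatives of $m$. Given a known bound of this kind on the cube, and bounded variances, the oracle can be matched with no condition on $p$ exactly when there are at most four covariates.

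### 3.3. Case 3: Lipschitz classes on a metric space

Let $\mathcal F$ be the 1-Lipschitz functions from a metric space $\mathcal X$ to $[-1,1]$. For distinct points $x_1,\ldots,x_N$, let $\rho_i$ be the smaller of one and the distance from $x_i$ to its nearest neighbor, with $\rho_1=1$ if $N=1$. Put $\Pi=\sup(\sum_i\rho_i^2)^{1/2}$, the supremum being over all finite sets.

**Proposition 3.** *For this class, $\Pi/2\le V\le128\,\Pi$.*

On the unit square, the discs with centers $x_i$ and radii $\rho_i/2$ have disjoint interiors, so $\Pi<\infty$. The oracle can thus be matched although the class is not Donsker for the uniform law (Ajtai, Komlós and Tusnády (1984)).

Now give the positive integers the distance $(i^{-1/2}+j^{-1/2})/2$ for $i\ne j$. Then $\rho_i^2\ge1/(4i)$, so $\Pi=\infty$ and the oracle cannot be matched.

Both spaces have $t$-packing numbers of order $t^{-2}$. For $t\le1$, a set is shattered by the Lipschitz class at margin $t$ exactly when it is $2t$-separated. The two classes therefore have fat-shattering dimensions of the same order but opposite answers.

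## 4. Estimation of the Population Mean

Suppose now that $X_1,\ldots,X_n$ are independent with law $P$, and that (E) holds conditionally on them. The target is $\mu=EY=Pm$. Assume that $p$ and the members of $\mathcal F$ are measurable, and that every member is a pointwise limit of a sequence from a fixed countable subclass.

Define $R_n(\tilde\mu;P,p)$ and $R_n^*(P,p)$ as in (1.2), so that the oracle knows both $P$ and $p$. Let $\hat\mu_P$ be the estimator (2.2) with the sample average in (2.1) replaced by $Pm$. With $P_n$ the empirical law of the covariates, put

$$G_n=\Big\{E\sup_{m\in\mathcal F}(P_nm-Pm)^2\Big\}^{1/2}.$$

**Theorem 3.** *Under these assumptions, if $V<\infty$, then for all $n$, $P$ and $p$,*

$$R_n(\hat\mu_P;P,p)\le C(1+V)R_n^*(P,p),\qquad R_n(\hat\mu;P,p)\le C(1+V)R_n^*(P,p)+3G_n. \tag{4.1}$$

*Moreover, Theorem 2 holds for the price defined over all pairs $(P,p)$ by estimators that know $P$ but not $p$, with $\hat\mu_P$ in place of $\hat\mu$.*

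Under the hypothesis of Proposition 1, symmetrization and the Efron–Stein inequality give $G_n\le C(1+A)n^{-1/2}$. For those classes, ignorance of both $P$ and $p$ costs only a constant factor and a parametric term.

## 5. Discussion

For bounded symmetric convex models, stability under non-regular missing patterns is a property of the regression class alone. If the class cannot fit arbitrarily strong noise, one linear rule matches the oracle under every pattern. If it can, then no choice of bandwidths, mixing weights or estimated response probabilities does so.

There are several limitations. The class and the variance bound are taken as known, and we do not adapt to the conditional variance function as Mou et al. (2023) do. The constants are not sharp, and a subpolynomial gap remains in (2.5). The price is a worst case at each sample size, and the patterns used for the lower bound, though positive, depend on $n$. Finally, for non-Donsker classes such as the Hölder endpoint, we do not know whether $G_n$ in (4.1) can be replaced by a multiple of $n^{-1/2}$.

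## Appendix

Write $K=K_x$, a compact convex symmetric set. For an index set $J$, let $v_J$ be the restriction of a vector $v$ and $K_J$ the projection of $K$. Then $K_J=K_{x_J}$. Call $\gamma$ a *$\tau$-fit* for $K$ if

$$E\,\mathrm{dist}^2(\gamma\varepsilon,K)\le\tau^2\|\gamma\|^2.$$

This property does not depend on the signs of the $\gamma_i$.

We use three standard facts (O'Donnell (2014)). First, a map $f$ on $\{\pm1\}^N$ has a multilinear extension to $[-1,1]^N$. The value $f(t)$ is the mean of $f$ under independent signs with means $t_i$, so the extension of a $K$-valued map is $K$-valued. Second, if $\varphi(t)=\sum_A\hat\varphi(A)\prod_{i\in A}t_i$ and $\xi$ has independent centered coordinates, then

$$E\varphi(\xi)^2=\sum_A\hat\varphi(A)^2\prod_{i\in A}E\xi_i^2. \tag{A.1}$$

Third, Bonami's inequality gives $\{E\varphi(\varepsilon/2)^4\}^{1/4}\le\{E\varphi(\varepsilon)^2\}^{1/2}$.

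We also use the following duality. Let $L$ be a linear functional bounded on a convex symmetric set $\mathcal K$, and let $\mathcal A$ be a linear map into a Hilbert space. Put $\omega=\sup\{Lm:m\in\mathcal K,\ \|\mathcal Am\|\le1\}$. Then there is a vector $u$ with

$$\|u\|\le\omega,\qquad \sup_{m\in\mathcal K}|Lm-\langle u,\mathcal Am\rangle|\le\omega. \tag{A.2}$$

Indeed, scaling gives $Lm\le\omega\max(1,\|\mathcal Am\|)$, and hence $\sup_m\min_{\|u\|\le\omega}\{Lm-\langle u,\mathcal Am\rangle\}\le\omega$. The ball is weakly compact, and the expression is affine in each argument and weakly continuous in $u$. The minimax theorem (Fan (1953)) exchanges the extrema, and symmetry gives the absolute value.

### Proof of Lemma 1

Write $\omega=\omega(\bar a,p)$. Apply (A.2) with $\mathcal Am=(\sqrt{p_i}\,m_i)_i$. Put $w_i=u_i/\sqrt{p_i}$, or $w_i=0$ if $p_i=0$. The estimator $\sum_i\delta_iw_iY_i$ has bias at most $\omega$ and variance at most $2\sum_ip_iw_i^2\le2\omega^2$.

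For the lower bound, take $m\in\mathcal F$ with $\sum_ip_im(x_i)^2\le1$ and $\langle\bar a,m\rangle\ge0$. Compare $m/2$ with $-m/2$ under standard normal errors. The Kullback–Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$. The targets differ by $\langle\bar a,m\rangle$. Under one of the two laws, any estimator errs by at least half this difference with probability at least $1/4$. Taking the supremum over $m$ gives $R^*\ge\omega/4$. ∎

### Proof of Theorem 1

The first lemma converts correlation with noise into a fit.

**Lemma A1.** *Let $f:\{\pm1\}^N\to K$ satisfy $E\|f\|^2\le r^2$, and suppose that $g=E\{\varepsilon f(\varepsilon)\}$ has $\|g\|\ge\eta r>0$. For every $\tau\in(0,1]$ there is a set $J$ such that $g_J/2$ is a $\tau$-fit for $K_J$ of norm at least $\eta^2\tau r/4$. Such an $f$ exists with $\eta=1/2$ whenever $K$ has a $1/2$-fit of norm $r>0$.*

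*Proof.* Necessarily $\eta\le1$. Write $f_i(t)=\varphi_i(t)+t_i\psi_i(t)$, where $\varphi_i$ and $\psi_i$ do not involve $t_i$. Then $\psi_i(0)=g_i$ and $Ef_i^2=E\varphi_i^2+E\psi_i^2$.

Include each index in $J$ independently with probability $\theta=\eta^2\tau^2/2$, and let $\xi=\varepsilon1_J$. The vector $h=\{f(\xi)-f(0)\}/2$ belongs to $K$. For $i\in J$,

$$2h_i-g_i\varepsilon_i=\{\varphi_i(\xi)-\varphi_i(0)\}+\varepsilon_i\{\psi_i(\xi)-\psi_i(0)\}.$$

By (A.1), its second moment given $i\in J$ is at most $\theta Ef_i^2$. Hence $D(J)=E_\varepsilon\|(h-g\varepsilon/2)_J\|^2$ has mean at most $\theta^2r^2/4$. It follows that

$$E\big\{\|g_J/2\|^2-\tau^{-2}D(J)\big\}\ge\frac{\theta\eta^2r^2}{8}=\frac{\eta^4\tau^2r^2}{16}.$$

A set $J$ attaining at least this value has both required properties.

For the last assertion, let $\gamma$ be the fit and let $f(\varepsilon)$ be the point of $K$ nearest to $\gamma\varepsilon$. Since $0\in K$, we have $\|f\|\le r$. Also $\|g-\gamma\|\le E\|f-\gamma\varepsilon\|\le r/2$. ∎

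**Lemma A2.** *Let $U$ be an index set, and let $m:\{\pm1\}^U\to K$ satisfy*

$$E\sum_{i\in U}1\{\varepsilon_i=-1\}\,m_i(\varepsilon)^2\le1. \tag{A.3}$$

*Then $\|Em_U\|\le\max(5,96V)$.*

*Proof.* For the given $K$, let $H$ be the largest value of $\|Em_U\|$ over all pairs $(U,m)$ satisfying (A.3). It is attained by compactness. Fix an extremal pair and assume $H\ge5$. All indices below range over $U$.

Write $m_i=\varphi_i+\varepsilon_i\psi_i$ as before, and put $v_i=\varphi_i-\psi_i$. This is the value of $m_i$ when $\varepsilon_i=-1$, so (A.3) says that $\sum_iEv_i^2\le2$.

Let $Q$ be a uniformly random subset of $U$, independent of $\varepsilon$, and put

$$\beta^2=E\Big(\sum_{i\notin Q}1\{\varepsilon_i=-1\}m_i^2\ \Big|\ Q,\varepsilon_Q\Big).$$

Given $(Q,\varepsilon_Q)$, the map $m/\max(1,\beta)$ satisfies (A.3) on $U\setminus Q$. The definition of $H$ therefore gives

$$\sum_{i\notin Q}\{E(m_i\mid Q,\varepsilon_Q)\}^2\le H^2(1+\beta^2).$$

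The right side has mean at most $2H^2$. The left side has mean $\frac12\sum_i\sum_A2^{-|A|}\hat\varphi_i(A)^2$. With $\rho=2^{-1/2}$, (A.1) yields

$$\sum_iE\varphi_i(\rho\varepsilon)^2\le4H^2. \tag{A.4}$$

Now take $f(\varepsilon)=m_U(\rho\varepsilon)\in K_U$. Its coordinates are

$$f_i=(1+\rho\varepsilon_i)\varphi_i(\rho\varepsilon)-\rho\varepsilon_iv_i(\rho\varepsilon).$$

By (A.4), $(E\|f\|^2)^{1/2}\le\sqrt6H+1\le3H$. Moreover,

$$\|E(\varepsilon f)\|=\rho\|Em_U-Ev\|\ge H/\sqrt2-1\ge H/2.$$

Lemma A1 with $r=3H$, $\eta=1/6$ and $\tau=1/2$ gives $V\ge H/96$. ∎

**Lemma A3.** *Let $a\in\mathbb R^n$ and $p\in[0,1]^n$, and let $\delta_i$ be independent Bernoulli$(p_i)$ variables. Then*

$$E\,\omega(a,\delta)^2\le C(1+V)^2\,\omega(a,p)^2.$$

*Proof.* Write $\omega=\omega(a,p)$ and $H=\max(5,96V)$. As in Lemma 1, there is a vector $w$ with $\sum_ip_iw_i^2\le\omega^2$ and $\langle a,m\rangle\le\omega+\sum_ip_iw_im_i$ on $K$. Let $S=\{i:\delta_i=1\}$, and let $S'$ be an independent copy. Then

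$$E\,\omega(a,1_S)\le\omega+E\,\omega(w1_{S'},1_S).$$

Put $U=S\triangle S'$. The vector $w1_{S'}-w1_U$ is supported on $S$ and has norm $\|w_S\|$. Hence

$$\omega(w1_{S'},1_S)\le\|w_S\|+\omega(w1_U,1_{S\cap U}).$$

Given $U$, the set $S\cap U$ is a uniformly random subset of $U$. Apply Lemma A2 to a maximizer in the last term. Its conditional mean is at most $H\|w_U\|$. Since $E\|w_S\|^2\le\omega^2$ and $E\|w_U\|^2\le2\omega^2$,

$$E\,\omega(a,\delta)\le A\omega,\qquad A=2+\sqrt2H. \tag{A.5}$$

For an integer $k\ge1$, take $k$ independent Bernoulli samples with inclusion probabilities $p_i/k$. Their union can be coupled to lie inside $S$, and $\omega(a,1_S)$ decreases as $S$ grows. Scaling gives $\omega(a,p/k)\le\sqrt k\,\omega$. Applying (A.5) and Markov's inequality to each sample, we obtain

$$P\{\omega(a,\delta)>2A\sqrt k\,\omega\}\le2^{-k}.$$

Summing over $k$ gives $E\,\omega(a,\delta)^2\le8A^2\omega^2$. ∎

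To prove the theorem, apply (A.2) with $\mathcal Am=(m_i)_{i\in S}$. It gives

$$B(\hat b)^2+\|\hat b\|^2\le2\,\omega(\bar a,\delta)^2. \tag{A.6}$$

The left side bounds the conditional mean squared error of $\hat\mu$. Lemmas A3 and 1 now give (2.4).

Coverage follows from Chebyshev's inequality given $\delta$. By (A.6) and Lemma A3, the expected length is at most $C_\alpha(1+V)\omega(\bar a,p)$. On the other hand, consider the two laws in the proof of Lemma 1. Under either one, any level $1-\alpha$ interval contains both targets with probability at least $1/2-2\alpha$. Its worst-case expected length is therefore at least $(1/2-2\alpha)\omega(\bar a,p)$. ∎

### Proof of Theorem 2

The upper bound is Theorem 1. The lower bound requires much more accurate fits than Lemma A1 provides at a comparable norm.

**Lemma A4.** *Let $\gamma\ge0$ be a $\tau$-fit for $K$, where $0<\tau\le1$.*

*(a) For every random vector $z\in[-1,1]^N$, there is a set $J$ with $\|\gamma_J\|\ge\|\gamma\|/2$ and $E\,\mathrm{dist}^2((\gamma z)_J,K_J)\le4\tau^2\|\gamma_J\|^2$.*

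*(b) There is a set $J$ such that $\gamma_J/3$ is a $22\tau^{3/2}$-fit for $K_J$ of norm at least $\|\gamma\|/9$.*

*Proof.* Write the point of $K$ nearest to $\gamma\varepsilon$ as $f(\varepsilon)=\gamma\varepsilon+e(\varepsilon)$, so that $f(t)=\gamma t+e(t)\in K$ on the cube. Let $\varepsilon'$ be an independent sign vector, and put $J=\{i:\varepsilon_i'=1\}$. For every fixed $z$ in the cube, (A.1) gives

$$f_i(z\varepsilon')=\gamma_iz_i+e_i(z\varepsilon')\quad(i\in J),\qquad Ee_i(z\varepsilon')^2\le Ee_i(\varepsilon)^2. \tag{A.7}$$

(a) Let $D(J)=E_z\,\mathrm{dist}^2((\gamma z)_J,K_J)$. By (A.7), $ED(J)\le\tau^2\|\gamma\|^2$. Hence

$$E\{\|\gamma_J\|^2-D(J)/(4\tau^2)\}\ge\|\gamma\|^2/4,$$

and some $J$ attains at least this value.

(b) Delete the coordinates with $\gamma_i=0$ or $Ee_i^2>2\tau^2\gamma_i^2$, and average $f$ over their signs. At least half of $\|\gamma\|^2$ remains.

Put $u=2e(\varepsilon/2)$, so that $2f(\varepsilon/2)=\gamma\varepsilon+u$. Bonami's inequality gives $Eu_i^4\le(3\tau\gamma_i)^4$. Let $z_i$ be $u_i/(\sqrt\tau\gamma_i)$ truncated to $[-1,1]$. Then

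$$E(u_i-\sqrt\tau\gamma_iz_i)^2\le\frac{Eu_i^4}{\tau\gamma_i^2}\le81\tau^3\gamma_i^2.$$

The vector $h=2f(\varepsilon/2)-\sqrt\tau f(z\varepsilon')$ belongs to $3K$. For $i\in J$,

$$h_i-\gamma_i\varepsilon_i=(u_i-\sqrt\tau\gamma_iz_i)-\sqrt\tau\,e_i(z\varepsilon').$$

Since $z$ is independent of $\varepsilon'$, (A.7) shows that the right side has root mean square at most $(9+\sqrt2)\tau^{3/2}\gamma_i\le11\tau^{3/2}\gamma_i$. Select $J$ as in (a), with $11\tau^{3/2}$ in place of $\tau$, and divide by three. The norm has been reduced by a factor of at most $6\sqrt2<9$. ∎

Let $r$ be the norm of a $1/2$-fit in (2.3). It suffices to prove

$$\liminf_n\Delta_n\ge r\exp(-C\sqrt{\log r}) \tag{A.8}$$

when $r$ exceeds an absolute constant. Smaller values of $V$ are covered by $\Delta_n\ge1$, which holds unless $\mathcal F=\{0\}$, in which case $V=0$.

*Step 1: distinct covariate values.* Lemma A1 supplies $f$ with $E\|f\|^2\le r^2$ and $\|g\|\ge r/2$. Partition the indices into groups $I$ with equal covariate values, and put $g(I)=\sum_{i\in I}g_i^2$. The coordinates of $f$ agree within a group, so Bessel's inequality gives $\sum_I|I|g(I)\le r^2$. By the Cauchy–Schwarz inequality,

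$$\sum_I\max_{i\in I}g_i^2\ge\sum_I\frac{g(I)}{|I|}\ge\frac{\{\sum_Ig(I)\}^2}{\sum_I|I|g(I)}\ge\frac{r^2}{16}.$$

Keep a maximizing index from each group and average $f$ over the other signs. The hypothesis of Lemma A1 now holds with $\eta=1/4$ at distinct points.

*Step 2: a prior.* We correlate the regression function with the missing pattern, as in Robins and Ritov (1997). We also match moments of Poisson mixtures, as in Wu and Yang (2016) and Zeng et al. (2024).

Put $k=\lceil\sqrt{\log r}\rceil$ and $\lambda=r^{-3/k}/k$. Let $l_i$ be independent, with

$$P(l_i=l)\propto\binom kle^{\lambda l},\quad l=1,\ldots,k,\qquad z_i=(-1)^{l_i-1}.$$

For large $r$,

$$\beta:=Ez_i=\frac{1-(1-e^\lambda)^k}{(1+e^\lambda)^k-1}\ge\frac{3^{-k}}2.$$

Given $l_i$, let $N_i$ be Poisson with mean $\lambda l_i$. A $k$th finite difference annihilates polynomials of degree below $k$. Hence

$$E[z_i1\{N_i=j\}]\propto\sum_{l=1}^k(-1)^{l-1}\binom kll^j=0,\qquad1\le j<k. \tag{A.9}$$

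*Step 3: fitting the prior.* Apply Lemma A1 with $\tau=10^{-3}$, and then apply Lemma A4(b) repeatedly. Each application raises $22^2\tau$, initially below $1/2$, to the power $3/2$. After $\lceil\log_{3/2}\log_2r\rceil$ applications, $\tau\le1/r$. The norm has then lost a further factor of at most $C(\log r)^6$.

Next apply Lemma A4(a) to $z$. We obtain distinct points $x_i$ and amplitudes $0<\gamma_i\le1/2$ such that $T=\|\gamma\|$ satisfies

$$cr/(\log r)^6\le T\le r/2,\qquad E\,\mathrm{dist}^2(\gamma z,K_x)\le1.$$

Choose $m^z\in\mathcal F$, identified with its values at these points, so that $E\|m^z-\gamma z\|^2\le2$.

*Step 4: indistinguishability.* Consider observing, at each $x_i$, the count $N_i$ and that many normal responses of unit variance. Let $P_\pm$ be the mixture laws when the mean vector is $\pm\gamma z$. Let $Q_\pm$ be the mixture laws when it is $\pm m^z$. Convexity of the divergence gives

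$$KL(Q_\pm,P_\pm)\le\tfrac12k\lambda\,E\|m^z-\gamma z\|^2\le r^{-3/k}.$$

The laws $P_\pm$ are products over $i$, and the counts have the same distribution under both. By (A.9), the responses also have the same conditional law when $N_i<k$. When $N_i=j\ge k$, their conditional divergence is at most $2j\gamma_i^2$. A Poisson variable $N$ with mean $\nu$ satisfies $E[N1\{N\ge k\}]=\nu P(N\ge k-1)\le\nu^k$. Therefore

$$KL(P_+,P_-)\le2T^2(k\lambda)^k\le1/r.$$

By Pinsker's inequality, $Q_+$ and $Q_-$ are within total variation distance $1/8$ for large $r$.

*Step 5: comparison with the oracle.* Put $q_i=\gamma_i/\sum_j\gamma_j$. Place $n_i$ of the $n$ units at $x_i$, where $n_i/n\to q_i$, and set $p(x_i)=\lambda l_i/(nq_i)$. The Horvitz–Thompson estimator with known $p$ is unbiased and has variance at most $2\sum_i(n_i/n)q_i/\lambda$. Thus, for large $n$ and every value of $(l_i)$,

$$R^*\le2\|q\|/\sqrt\lambda. \tag{A.10}$$

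The finitely many respondent counts converge in total variation to the Poisson counts of Step 4. Given these counts, the labels of the respondents carry no information. The two mixtures with regression functions $\pm m^z$ are therefore within distance $1/4$ for large $n$.

Their targets converge to $\pm\|q\|\langle\gamma,m^z\rangle/T$. The root mean square distance of $\langle\gamma,m^z\rangle/T$ from $\beta T$ is at most $1/2+\sqrt2$, while $\beta T\to\infty$ with $r$. For large $r$ and then large $n$, the target has the indicated sign and magnitude above $\beta T\|q\|/2$ with prior probability at least $7/8$.

Under one of the two mixtures, any estimator fails to have the indicated sign with probability at least $3/8$. Its error then exceeds $\beta T\|q\|/2$ with probability at least $1/4$. Its risk is consequently at least $\beta T\|q\|/4$ at some pattern in the prior. With (A.10), this gives $\Delta_n\ge\beta T\sqrt\lambda/8$, which implies (A.8). ∎

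### Proofs of Propositions 1–3

For Proposition 1, let $\gamma$ be a $1/2$-fit and $f$ the corresponding nearest point. Then $\|\gamma\|^2/2\le E\langle\gamma\varepsilon,f\rangle\le A\|\gamma\|$. For a Hilbert ball with kernel $W$, the expected supremum is the expected Hilbert norm of $\sum_i\gamma_i\varepsilon_iW(x_i,\cdot)$, which is at most $\|\gamma\|$. Assertion 2 follows from the entropy bound of Dudley (1967), with $Q$ assigning mass $\gamma_i^2/\|\gamma\|^2$ to $x_i$.

The other two propositions use leave-one-out prediction.

**Lemma A5.** *Suppose that for every tuple $x$ there are vectors $c_i$ and numbers $r_i$ such that $c_{ii}=0$, $\|c_i\|\le M$, $\sum_ir_i^2\le L^2$, and $|m_i-\langle c_i,m\rangle|\le r_i$ for all $m\in K_x$. Then $V\le64(1+M)L$.*

*Proof.* Put $\tau=1/(2+2M)$. By Lemma A1, a $1/2$-fit of norm $r$ yields a $\tau$-fit $\gamma$ on a subtuple with $\|\gamma\|\ge\tau r/16$. Write its nearest point as $f=\gamma\varepsilon+e$. Since $c_{ii}=0$,

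$$L\|\gamma\|\ge E\sum_i\gamma_i\varepsilon_i(f_i-\langle c_i,f\rangle)=\|\gamma\|^2+E\Big\langle\gamma\varepsilon-\sum_i\gamma_i\varepsilon_ic_i,\ e\Big\rangle.$$

The last term is at least $-(1+M)\tau\|\gamma\|^2=-\|\gamma\|^2/2$. Thus $\|\gamma\|\le2L$ and $r\le32L/\tau$. ∎

For Proposition 3, predict $m_i$ by its value at the nearest other index if that point lies within distance one, and by zero otherwise. Lemma A5 applies with $M=1$ and $L=\Pi$. Conversely, the values $\varepsilon_i\rho_i/2$ are 1-Lipschitz for every choice of signs. They extend to a member of $\mathcal F$, so $V\ge\Pi/2$.

For Proposition 2, constants may depend on $s$ and $d$. Disjoint smooth bumps on a grid of $N$ points fit all signs at amplitude $cN^{-s/d}$. Hence $V\ge cN^{1/2-s/d}$, and $V=\infty$ when $s<d/2$.

Suppose $s\ge d/2$, and fix a tuple $x$. Use half-open dyadic cubes, closed along the upper boundary of $[0,1]^d$. On a cube $Q$ of volume $|Q|$, each $m\in\mathcal F$ is uniformly within $C|Q|^{1/2}$ of a polynomial of degree at most $\ell$. Let $D$ be the dimension of this polynomial space, and put $M=D+1$.

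Call an index $i$ with $x_i\in Q$ *exposed* in $Q$ if some such polynomial $\pi$ satisfies $\pi(x_i)=1$ and $|\pi(x_j)|<1/M$ for all other indices $j$ with $x_j\in Q$. We need three observations.

First, at most $D$ indices are exposed in $Q$. Among the evaluation functionals of the points in $Q$, choose a basis of their span with maximal volume. By Cramer's rule, every other evaluation is a combination of these with coefficients in $[-1,1]$. Its index is therefore not exposed.

Second, suppose $i$ is not exposed in $Q$. The Hahn–Banach theorem gives coefficients on the other indices in $Q$, with $\|c_i\|_1\le M$, that reproduce all the polynomials at $x_i$. Hence $|m_i-\langle c_i,m\rangle|\le C|Q|^{1/2}$.

Third, the cubes with an exposed index have bounded total volume. By equivalence of norms on polynomials, there is an integer $\kappa$, depending only on $\ell$ and $d$, such that $|\pi|\ge\frac12\sup_Q|\pi|$ on some dyadic cube $\kappa$ generations below $Q$. If $\pi$ exposes $i$, that cube contains no point with another index, so one of its children is empty. Since $Q$ is not empty, it strictly contains a maximal empty dyadic cube at most $\kappa+1$ generations below it. Maximal empty cubes are disjoint, and each arises from at most $\kappa+1$ cubes $Q$. The total volume in question is thus at most $(\kappa+1)2^{d(\kappa+1)}$.

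A repeated point is predicted exactly by one of its copies. Every other index $i$ is exposed in all sufficiently small cubes containing $x_i$. Let $Q_i$ be the largest cube in which it is exposed. If $Q_i=[0,1]^d$, predict by zero. Otherwise apply the second observation in the parent of $Q_i$. In both cases $r_i^2\le C|Q_i|$. The first and third observations give $\sum_ir_i^2\le C$, and Lemma A5 completes the proof. ∎

### Proof of Theorem 3

Put $\omega_n=\sup\{Pm:m\in\mathcal F,\ nP(pm^2)\le1\}$. The two-point argument of Lemma 1 gives $R_n^*\ge\omega_n/4$. By (A.2), there is a function $u$ with $nP(pu^2)\le\omega_n^2$ and $Pm\le\omega_n+nP(pum)$ on $\mathcal F$.

For $J\subset\{1,\ldots,n\}$, define

$$\Psi_J=\sup\Big\{nP(pum):\ m\in\mathcal F,\ \sum_{i\in J}\delta_im(X_i)^2\le1\Big\}.$$

Write $\Psi$ for its value at the full index set, so that $0\le\Psi\le\Psi_J$. Put $a_i=\delta_iu(X_i)$, for which $E\|a\|^2\le\omega_n^2$.

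Take $J$ uniformly at random, independently of the data, and condition on $J$ and the observations indexed by it. For each $m$ feasible for $\Psi_J$, the sum $\sum_{i\notin J}a_im(X_i)$ has conditional mean $|J^c|P(pum)$. This sum is at most $\omega(a,\delta1_J)+\|a\|$. Take the supremum over $m$ and apply Jensen's inequality. Since $J$ is independent of $\Psi$ and $E|J^c|^2\ge n^2/4$,

$$\tfrac14E\Psi^2\le E\big(|J^c|\Psi_J/n\big)^2\le E\{\omega(a,\delta1_J)+\|a\|\}^2.$$

Given the data, apply Lemma A3 with inclusion probabilities $\delta_i/2$. As $\omega(a,\delta/2)\le\sqrt2\|a\|$, we obtain $E\Psi^2\le C(1+V)^2\omega_n^2$.

By (A.2), the conditional mean squared error of $\hat\mu_P$ is at most $2(\omega_n+\Psi)^2$. This proves the first bound in (4.1). The second follows from (A.6) together with

$$\omega(\bar a,\delta)\le\omega_n+\Psi+\sup_{m\in\mathcal F}|P_nm-Pm|,\qquad \{E(\mu_n-\mu)^2\}^{1/2}\le G_n.$$

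For the lower bound, take $P\{x_i\}=q_i$ and the same patterns in Step 5 of the proof of Theorem 2. Inequality (A.10) still holds. The covariates have the same law under both mixtures, and $n_i/n\to q_i$ in probability. The Poisson approximation and the rest of that step therefore apply unchanged. ∎
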